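\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}[Theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bD}{\boldsymbol{\Delta}}
\newcommand{\cs}{\mathring{s}}
\newcommand{\cx}{\mathring{\mathbf{x}}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\ratchet}{\textsc{ratchet}}
\newcommand{\mechanic}{\textsc{mechanic}}
\newcommand{\base}{\textsc{base}}

\title{Ratchet: A Learning Rate Tuner with Regret\\ Below the Quadratic Variation Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \mechanic\ method learns the scale of a base optimizer using a one-dimensional online learner, whose regret bound grows with the sum of the squared feedback values. We give a tuner, \ratchet, that replaces this sum by the cost of the best partition of time into blocks. A block is charged the square of its largest reversal or largest step, times an iterated logarithm of its length. The partition into single rounds recovers the standard second-order rate. Other partitions can reduce the bound from $\sqrt T$ to $\log\log T$. We prove that the iterated logarithm is necessary. As a consequence, a base optimizer with small regret on every interval can be tuned at a logarithmic cost, even when that regret is far below $\sqrt T$. The tuner uses $O(\log t)$ scalar operations in round $t$.
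\end{abstract}

\section{Introduction}

A first-order optimizer outputs a point, receives a gradient $\bg_t$, and takes a step. The steps are multiplied by a learning rate, which is usually found by repeating the whole run many times. Cutkosky, Defazio and Mehta \cite{mechanic} proposed \mechanic\ in order to learn this factor in a single run. It surrounds an arbitrary optimizer \base\ with the following loop:
\begin{enumerate}
\item Get the displacement $\bD_t=\bx_t^{\base}-\bx_1$ from \base, and a scale $s_t\ge0$ from a \emph{tuner}.
\item Output $\bx_t=\bx_1+s_t\bD_t$ and receive $\bg_t$.
\item Send $\bg_t$ to \base, and send the scalar $h_t=\langle\bg_t,\bD_t\rangle$ to the tuner.
\end{enumerate}
The price of not knowing the right scale $\cs$ is the regret of the tuner. The main theorem of \cite{mechanic} bounds it by roughly $\cs\sqrt{\sum_t h_t^2}$.

This bound charges for every round. It charges for rounds whose feedback cancels a moment later, and for rounds in which \base\ makes steady progress. In particular, the guarantee for the combined method can be of order $\sqrt T$ however good \base\ is. We show that both charges can be removed. Our tuner \ratchet\ pays once for an entire block of rounds, according to how far the cumulative feedback is from being monotone on that block. The blocks are chosen in hindsight, and may have different lengths and amplitudes.

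Parameter-free online learning has been refined in many ways. There are algorithms with better logarithms and constants \cite{mk,jc,zycp}, algorithms for an unknown gradient bound \cite{hints,mk,cm,gko}, and algorithms that replace $h_t^2$ by $(h_t-h_{t-1})^2$ or by the squared deviation from the mean \cite{combining,jc,zjcz}. These guarantees are still sums over individual rounds, and all are of order at least $\sqrt T$ on the example in Section~\ref{sec:compare}. Gofer and Mansour \cite{gm} showed that, for a large class of potential-based methods, this is a real limitation: when tuned to guarantee the square root of the quadratic variation, they suffer anytime regret of that order on every sequence. Merging gradients until their sum crosses a fixed threshold appears in \cite{zcp}. We know of no earlier bound of our type that holds for all partitions at once.

The closest technique is the optimistic reduction of Cutkosky \cite{combining}. Given predictions $\hat h_t$, its regret depends on $\sum_t[(h_t-\hat h_t)^2-\hat h_t^2]$. The outer layer of \ratchet\ is a variant of that reduction. Our main contribution is to construct, from past feedback alone, predictions that make this quantity as small as the cost of the best partition.

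\section{Background: Online Convex Optimization}

In online convex optimization, regret against a point $\cx$ is at most the linearized regret $\sum_{t=1}^T\langle\bg_t,\bx_t-\cx\rangle$, so we work with the latter throughout. For a tuner we write
\[
R(\cs)=\sum_{t=1}^T h_t(s_t-\cs).
\]
The feedback is arbitrary. We set $m_t=\max(m_{t-1},|h_t|)$, where $m_0\ge0$ is an optional initial guess. Logarithms are natural unless a base is shown, and $(x)_+=\max(x,0)$.

\subsection{Learning the Scale}

The loop above is justified by a reduction of Cutkosky and Orabona.

\begin{Theorem}[\cite{co}]\label{thm:reduction}
For all $\cx$ and $\cs>0$, the linearized regret of the combined method against $\cx$ equals
\[
R(\cs)+\cs\sum_{t=1}^T\Big\langle\bg_t,\ \bD_t-\frac{\cx-\bx_1}{\cs}\Big\rangle .
\]
\end{Theorem}
\begin{proof}
Write $\bx_t-\cx=(s_t-\cs)\bD_t+\cs\,(\bD_t-(\cx-\bx_1)/\cs)$, take the inner product with $\bg_t$, and sum.
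\end{proof}

\subsection{Parameter-Free Tuners}

Let $V=\sum_{t=1}^Th_t^2$. Theorem 2 of \cite{mechanic} states that its tuner, with initial wealth $W_0$, satisfies for all $\cs\ge0$
\begin{equation}\label{eq:source}
R(\cs)\le W_0+(\cs+\max_ts_t)\,m_T+O\Big(\cs\,\log\Big(\frac{T\cs m_T}{m_1W_0}\Big)\sqrt V\Big).
\end{equation}
Better bounds in terms of $V$ are known. Put $\Lambda=\log(eT)+\log(1+\cs/\epsilon)$, where $\epsilon>0$ is a parameter. The algorithm of Mhammedi and Koolen \cite{mk}, with the clipping of \cite{hints}, achieves
\begin{equation}\label{eq:known}
R(\cs)\le O\Big((\epsilon+\max_t|s_t|)\,m_T+\cs\sqrt{V\Lambda}+\cs\,m_T\Lambda\Big).
\end{equation}
A logarithm under the root cannot be avoided in the worst case \cite{sm}. Neither can some penalty for not knowing $m_T$ \cite{cb}. Cutkosky and Mhammedi \cite{cm} and Zhao et al.\ \cite{zjcz} replace the penalty $m_T\max_t|s_t|$ by $\tilde O(\gamma\cs^2+m_T^2/\gamma)$, for any chosen $\gamma>0$. We will improve the leading term under either form of the penalty.

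\section{The \ratchet\ algorithm}

We first define the quantity that replaces $V$. For an interval $I$ of rounds and a sign $\sigma\in\{+1,-1\}$, let
\[
D^\sigma(I)=\max_{J\subseteq I}\ \sigma\sum_{t\in J}h_t,\qquad
\delta(I)=\max\Big\{\max_{t\in I}|h_t|,\ \min\{D^{+}(I),D^{-}(I)\}\Big\},
\]
where $J$ ranges over intervals, including the empty one. The inner minimum is the largest reversal of the partial sums against their better direction. It is zero exactly when they are monotone on $I$. For a partition $\cP$ of $\{1,\dots,T\}$ into intervals, which we call blocks, let
\[
\cV(\cP)=\sum_{I\in\cP}\ell(|I|)\,\delta(I)^2,\qquad
M(\cP)=\max\Big\{m_T,\ \max_{I\in\cP}\delta(I)\Big\},\qquad
\ell(n)=1+\log(1+\log n).
\]
The partition into single rounds has $\cV=V$ and $M=m_T$.

Algorithm~\ref{alg:main} specifies \ratchet. We assume $m_1>0$. This loses nothing, since the tuner can output $0$ and delay its clock until it sees nonzero feedback. The algorithm uses the sets of scales
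\[
\cC=\{2^km_1:k\in\mathbb Z\},\qquad \cC_t=\cC\cap[m_t/t,\ tm_t],\qquad \cB_t=\cC\cap[m_t,\ tm_t],\qquad \cB_0=\emptyset,
\]
the constant $\kappa=1/64$, and the function $\psi(x)=\frac1{32}(1+\log_2x)^{-2}$ for $x\ge1$. It keeps a \emph{bettor} for each $b\in\cB_t$ and a \emph{detector} for each pair $(c,\sigma)$ with $c\in\cC_t$.

\begin{algorithm}[t]
\caption{\ratchet}\label{alg:main}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} $\epsilon>0$, $\gamma\ge0$ (default $0$), $m_0\ge0$ (default $0$).
\STATE Every detector $(c,\sigma)$ starts with $p_0=\theta_0=0$. (We omit the indices $c,\sigma$ from its variables.)
\FOR{$t=1,2,\dots$}
\STATE Each detector proposes $\zeta_t=\sigma(2p_{t-1}+c)$.
\STATE For $b\in\cB_{t-1}$, set $\displaystyle z_t^b=\sum_{c\le b}\sum_{\sigma}\theta_{t-1}\zeta_t$ and $\displaystyle s_t^b=\frac{W_{t-1}^b}{48b+\sqrt{\gamma W_{t-1}^b}}\Big(1+\frac{z_t^b}{6b}\Big)$.\label{line:bet}
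\STATE Output $s_t=\sum_{b\in\cB_{t-1}}s_t^b$. Receive $h_t$, and set $y_t=-h_t$ and $m_t=\max(m_{t-1},|h_t|)$.
\STATE For $b\in\cB_{t-1}$, set $W_t^b=W_{t-1}^b+s_t^by_t$.
\STATE For $b\in\cB_t\setminus\cB_{t-1}$, open a bettor with wealth $W_t^b=w_b:=\epsilon m_t^2/(4b)$.
\FOR{each detector with $c\in\cC_t$}
\STATE $p_t=\operatorname{clip}(p_{t-1}-\sigma y_t,\ 0,\ c)$ and $a_t=\kappa\zeta_ty_t/c^2$.
\STATE $\iota_t=\kappa\,\psi(c/|y_t|)\,y_t^2/c^2$ if $0<|y_t|\le c$, and $\iota_t=0$ otherwise.
\STATE $\theta_t=\min\{1,\ \theta_{t-1}(1+a_t)_++\iota_t\}$.
\ENDFOR
\STATE All other detectors have $p_t=\theta_t=\iota_t=0$ and are not stored.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Our main result is the following. Its proof is in Appendix~\ref{sec:proofmain}.

\begin{Theorem}\label{thm:main}
For every feedback sequence, every $T$, every $\cs\ge0$ and every partition $\cP$ of $\{1,\dots,T\}$ into intervals, Algorithm~\ref{alg:main} outputs $s_t\ge0$ and satisfies
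\[
R(\cs)\le\epsilon m_T+E_T+2\gamma\cs^2+1100\,\cs\,\max\big\{\sqrt{\cV(\cP)L},\ M(\cP)L\big\}.
\]
Here $L=\log(e+\cs\,\Gamma/\epsilon)$ with $\Gamma=\min\{T^2,\ 1+\cV(\cP)/m_1^2\}$, and
\[
E_T=\min\Big\{(m_T-m_1)\max_{t\le T}s_t,\quad \frac{3m_T^2}{\gamma}\log_2\Big(2\min\Big\{T,\frac{m_T}{m_1}\Big\}\Big)\Big\},
\]
where the second entry is $+\infty$ if $\gamma=0$.
\end{Theorem}

Note that $L\le2\Lambda$, and that $E_T=0$ if $m_0$ is a valid bound on the feedback. With the default inputs, multiplying all $h_t$ by a positive constant leaves every $s_t$ unchanged.

\subsection{The bettors}

Take $\gamma=0$ and suppose at first that $z_t^b=0$. Bettor $b$ then stakes a fixed fraction of its wealth, as in coin betting \cite{op}. Its log-wealth grows like $\sum_ty_t/b$, less a correction of order $V/b^2$. This correction is the source of $\sqrt V$ in \eqref{eq:known}. Tilting the stake by $z_t^b$ changes $V$ into $\sum_t(y_t^2-2z_t^by_t)$, which is the optimistic quantity of \cite{combining}. We add the stakes in order to compete with the best $b$, again following \cite{combining}. The term $\sqrt{\gamma W}$ limits the damage from an unexpectedly large $h_t$. It plays the role of the quadratic regularizer in \cite{cm,zjcz}.

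\subsection{The detectors}

The state $p_t$ measures the current reversal, capped at $c$. It is a clipped version of Page's cumulative sum statistic \cite{page}. With $\phi(x)=x^2+cx$ we have
\begin{equation}\label{eq:identity}
y_t^2-\zeta_ty_t=\phi(p_{t-1}-\sigma y_t)-\phi(p_{t-1}).
\end{equation}
On a block with $\delta(I)\le c$, and for the right sign $\sigma$, these terms nearly telescope. So following $\zeta_t$ earns back all of $\sum_{t\in I}y_t^2$ except $O(c^2)$.

The weight $\theta_t$ decides how much to follow each detector. It grows multiplicatively, as in Prod \cite{cms}, at a rate matched to its scale, as in multi-scale expert algorithms \cite{clw}. It also receives a small subsidy $\iota_t$, in the spirit of fixed share \cite{hw}, the Shiryaev--Roberts statistic \cite{roberts}, and prediction without loss \cite{kp}. The subsidies over all scales cost a small fraction of $y_t^2$. On a block of length $n$, they raise the right weight to about $1/\log^2n$. It then needs $O(\log\log n)$ doublings to reach $1$, which explains the factor $\ell(n)$.

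\subsection{Runtime and Memory Cost}

We have $\cB_t\subseteq\cC_t$ and $|\cC_t|\le2\log_2t+1$, and the $z_t^b$ are prefix sums. So round $t$ takes $O(\log t)$ scalar operations and memory cells. The outer loop needs no vector operations beyond those of \mechanic.

\section{Consequences and Optimality}

\subsection{Comparison with Earlier Tuners}\label{sec:compare}

Take the partition into single rounds. For $\gamma=0$, Theorem~\ref{thm:main} gives \eqref{eq:known}. Compared with \eqref{eq:source}, the logarithm on $\sqrt V$ moves under the root and the dependence on $m_T/m_1$ disappears. The term $W_0$ becomes $\epsilon m_T$, a substitution that the implemented version of \mechanic\ also makes. For $\gamma>0$ we recover the type of bound in \cite{cm}.

Other partitions can be much better. Suppose $|h_t|\le m_0=1$ and $\gamma=0$. If the partial sums stay within $A\ge1$ of a sequence with $k$ monotone pieces, then each piece has $\delta\le2A$. Hence
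\[
R(\cs)\le\epsilon+O\Big(\cs A\big(\sqrt{k\,\ell(T)\Lambda}+\Lambda\big)\Big),
\]
although the tuner knows neither $A$ nor $k$.

For a concrete case, take $n$ pairs $(\xi_i,-\xi_i)$ with arbitrary signs $\xi_i$, followed by $\lfloor\sqrt n\rfloor$ copies of $-1$. Let $\cs=\epsilon=1$. A single block has $\delta\le2$, so \ratchet\ has regret $O(\log\log T)$. In contrast, $\sum_th_t^2$, $\sum_t(h_t-h_{t-1})^2$ and $\min_{\bar h}\sum_t(h_t-\bar h)^2$ are all $\Theta(T)$.

The gap also appears in the actual regret. On this sequence, with hints equal to $1$, the FreeGrad algorithm of \cite{mk} plays $|s_t|\le|H|\,t^{-3/2}e^{H^2/(2t)}$, where $H=\sum_{i<t}h_i$. These values sum to $O(1)$, so its regret is at least $\sqrt n-O(1)$.

\subsection{Tuning a Fast Base Algorithm}

The sum $\sum_{t\in J}h_t$ is exactly the regret of \base\ on $J$ against its starting point. So a good base algorithm produces feedback with small reversals.

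\begin{Corollary}\label{cor:wrap}
Fix any norm, and suppose $\|\bg_t\|_*\le G$ and $\|\bD_t\|\le\rho$. Suppose that on every interval $J$, the linearized regret of \base\ against every point within distance $\rho$ of $\bx_1$ is at most $A+(\sum_{t\in J}\nu_t)^\alpha$. Here $A\ge\rho G$, $\alpha\in(0,1]$ and $\nu_t\ge0$ are unknown to the tuner. Use \ratchet\ with $m_0=\rho G$ and $\gamma=0$. Then for every $\cx$, with $\cs=\|\cx-\bx_1\|/\rho$ and $\nu=\sum_{t\le T}\nu_t$, the combined method has regret at most
\[
\epsilon\rho G+O\Big(\cs\,\big[A\Lambda+\Lambda^{1-\alpha}(\ell(T)\,\nu)^\alpha\big]\Big).
\]
\end{Corollary}
\begin{proof}
Let $k=\lceil\Lambda/\ell(T)\rceil$. If $\nu=0$, use one block. Otherwise, make a single-round block wherever the running sum of the $\nu_t$ first reaches a positive multiple of $\nu/k$, and let the remaining gaps be the other blocks. There are at most $2k+1$ blocks, and each has $\delta\le\bar\delta:=A+(\nu/k)^\alpha$. Since $\ell(T)\le\Lambda$, we get $\cV\le5\Lambda\bar\delta^2$ and $M\le\bar\delta$. Theorem~\ref{thm:main} gives $R(\cs)\le\epsilon\rho G+O(\cs\Lambda\bar\delta)$. Theorem~\ref{thm:reduction} adds at most $\cs(A+\nu^\alpha)$. When $\cx=\bx_1$, the regret is simply $R(0)$.
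\end{proof}

For example, polylogarithmic interval regret on a ball becomes polylogarithmic regret against any fixed point of the whole space. Using \eqref{eq:source} or \eqref{eq:known} instead adds a term $\cs\sqrt V$, which can be of order $\|\cx-\bx_1\|G\sqrt T$.

\subsection{Higher Dimensions}

The method also applies directly to vector feedback, with reversals replaced by oscillations. The proof is in Appendix~\ref{sec:proofvector}.

\begin{Theorem}\label{thm:vector}
For gradients in Euclidean $\R^d$, put $\delta(I)=\max_{J\subseteq I}\|\sum_{t\in J}\bg_t\|$ and $m_t=\max(m_{t-1},\|\bg_t\|)$. There is an algorithm using $O(d\log t)$ operations per round whose regret against every $\cx\in\R^d$, for every $\cP$, obeys the bound of Theorem~\ref{thm:main} with $\cs=\|\cx\|$. Here $E_T$ is $0$ if $m_T=m_1$, and is otherwise the second entry of the minimum.
\end{Theorem}

\subsection{Lower Bounds}

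Neither the weight $\ell$ nor the term $ML$ can be improved, even when $|h_t|=1$ is known in advance. The proof is in Appendix~\ref{sec:prooflower}.

\begin{Theorem}\label{thm:lower}
Consider deterministic tuners and feedback $h_t\in\{-1,1\}$, and let $\epsilon>0$.
\begin{enumerate}
\item[(a)] Let $\tilde\ell\ge1$ satisfy $\tilde\ell(n)=o(\log\log n)$, and define $\tilde\cV$ using $\tilde\ell$ in place of $\ell$. There is no tuner and constant $K>0$ such that, for all $T$, all feedback, all $\cP$ and all $\cs\ge0$,
\[
R(\cs)\le\epsilon+K\cs\Big(\sqrt{\tilde\cV(\cP)\Lambda}+M(\cP)\Lambda\Big).
\]
\item[(b)] Suppose a tuner always has $R(0)\le\epsilon$. For every integer $D\ge1$ and every $\cs\ge e^3\epsilon$, there is a sequence of length $T\le4D^3\cs/\epsilon$ with $\delta(\{1,\dots,T\})\le D$ and
\[
R(\cs)\ge\cs D\big(\log(\cs D/\epsilon)-3\big).
\]
\end{enumerate}
\end{Theorem}

On the sequences in (b), Theorem~\ref{thm:main} with $\gamma=0$ gives the matching bound $O(\cs D\log(\cs D/\epsilon))$.

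\section{Conclusion}

A learning rate tuner can compete with the best grouping of its feedback into blocks, and the price of choosing the blocks in hindsight is exactly of order $\log\log$ per block. This lets the tuner preserve fast interval guarantees of the base optimizer. Two questions remain. Can the same bound be achieved with $O(1)$ scalars of state? And do the feedback sequences in neural network training have partitions much cheaper than $V$?

\appendix

\section{Limitations}

Our results are theoretical, and we have not tested \ratchet\ on training tasks. The constants are large and unoptimized. When single rounds form the best partition, the bounds of \cite{zycp} have better constants and offer finer trade-offs inside the logarithm. Our term $m_T^2/\gamma$ carries a logarithm, as in \cite{cm}, which the virtual clipping of \cite{zjcz} avoids. On slowly varying feedback, $\sum_t(h_t-h_{t-1})^2$ can be smaller than every $\cV(\cP)$. Adding the outputs of two tuners gives the better of their bounds, plus the other tuner's regret at zero \cite{combining}. Finally, Corollary~\ref{cor:wrap} needs a guarantee for \base\ on all intervals, and not just on the whole run.

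\section{Theoretical Analysis}

Throughout, $S_t=\sum_{i\le t}y_i$, so that $R(\cs)=\cs S_T-\sum_ts_ty_t$. We use the inequality $\log(1+x)\ge x-\frac34x^2$, valid for $x\ge-\frac13$.

\subsection{Regret Bound}\label{sec:proofmain}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $\cV=\cV(\cP)$ and $M=M(\cP)$. Define $z_t^b$ by the formula in line~\ref{line:bet} for all $b\in\cC$ and all $t$. The two detectors of scale $c$ have proposals of opposite signs, each of size at most $3c$. Hence $|z_t^b|\le6b$.

The proof rests on one inequality: for every $b\in\cC$ with $b\ge M$,
\begin{equation}\label{eq:key}
\sum_{t=1}^T\big(y_t^2-2z_t^by_t\big)\le4096\,\cV+4b^2 .
\end{equation}
We first deduce the theorem from \eqref{eq:key}, and then prove \eqref{eq:key}.

\medskip\noindent\textbf{Growth of one bettor.}
Both endpoints of $[m_t,tm_t]$ are nondecreasing, so each bettor opens at most once. It closes in round $t$ only if $m_{t-1}\le b<m_t=|y_t|$.

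Consider a round with $b\in\cB_{t-1}$ and $|y_t|\le b$. Put $W=W_{t-1}^b$ and $\lambda=1+z_t^b/(6b)\in[0,2]$. Then $W_t^b=W(1+x)$, where $x=\lambda y_t/(48b+\sqrt{\gamma W})$ and $|x|\le1/24$. By induction, open bettors have positive wealth and nonnegative stakes. Let $F(W)=48b\log W+2\sqrt{\gamma W}$. Since $2(\sqrt{1+x}-1)\ge\log(1+x)$,
\begin{equation}\label{eq:growth}
F(W_t^b)-F(W_{t-1}^b)\ge(48b+\sqrt{\gamma W})\log(1+x)\ge\lambda y_t-\frac{y_t^2}{16b}\ge y_t-\frac{y_t^2-2z_t^by_t}{12b}.
\end{equation}

\medskip\noindent\textbf{Cost of the other bettors.}
The initial wealths sum to at most
\[
\frac\epsilon4\sum_{b\in\cC}\frac{\min(b,m_T)^2}{b}\le\epsilon m_T .
\]
A bettor that closes in round $t$ ends with wealth at least $W_{t-1}^b-m_ts_t^b$, which may be negative. We bound the total debt in two ways.

First, $W_{t-1}^b\ge bs_t^b\ge m_{t-1}s_t^b$. So the debts created in round $t\ge2$ sum to at most $(m_t-m_{t-1})s_t$. The total is at most $(m_T-m_1)\max_ts_t$.

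Second, if $\gamma>0$ then $s_t^b\le2\sqrt{W_{t-1}^b/\gamma}$, so each debt is at most $m_t^2/\gamma$. At most $1+\log_2\min\{T,m_T/m_1\}$ bettors close in one round. The values of $m_t$ in different closing rounds lie in different cells $(c,2c]$ with $c\in\cC$. Their squares therefore sum to at most $(1+\frac43)m_T^2\le3m_T^2$.

Thus the total debt is at most $E_T$. The reward $\sum_ts_ty_t$ is the sum of the final wealths minus the sum of the initial wealths. It follows that
\begin{equation}\label{eq:account}
R(\cs)\le\epsilon m_T+E_T+\cs S_T-\sum_{b\in\cB_T}W_T^b .
\end{equation}
This proves the theorem for $\cs=0$, so assume $\cs>0$.

\medskip\noindent\textbf{Choice of a bettor.}
Let $b$ be the least element of $\cC$ with $b\ge\max\{M,\sqrt{\cV/L}\}$. We claim that
\begin{equation}\label{eq:claim}
R(\cs)\le\epsilon m_T+E_T+2\gamma\cs^2+342\,\cs\,\cV/b+361\,\cs\,bL .
\end{equation}
This implies the theorem, because $\cV/b\le\sqrt{\cV L}$ and $bL\le2\max\{ML,\sqrt{\cV L}\}$.

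If $b>Tm_T$, then $S_T\le b$ and \eqref{eq:claim} follows from \eqref{eq:account}. Otherwise $b\in\cB_T$. Let $\tau$ be the round in which it opened. Since $b\ge m_T$, we have $(\tau-1)m_{\tau-1}<b$, and so $\sum_{t\le\tau}|y_t|\le2b$. Deleting the rounds $t\le\tau$ from \eqref{eq:key} therefore increases the sum by at most $24b^2$. Sum \eqref{eq:growth} over $\tau<t\le T$ and write $W=W_T^b$. This gives
\[
S_T\le48b\log(W/w_b)+2\sqrt{\gamma W}+342\,\cV/b+5b .
\]
Maximizing over $W>0$ shows that
\[
48\cs b\log\frac W{w_b}-\frac W2\le48\cs b\log\frac{96\cs b}{e\,w_b},\qquad
2\cs\sqrt{\gamma W}-\frac W2\le2\gamma\cs^2 .
\]
It remains to bound the logarithm. We have $b/m_\tau\le\tau\le T$. Also $M\le\max\{m_1,\sqrt\cV\}$ and $L\ge1$, so $b^2/m_\tau^2\le4(1+\cV/m_1^2)$. Hence $b/w_b=4b^2/(\epsilon m_\tau^2)\le16\Gamma/\epsilon$. The logarithm is then at most $\log(1536/e)+L\le7.4L$. Substituting into \eqref{eq:account} proves \eqref{eq:claim}.

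\medskip
We now prove \eqref{eq:key} in four steps.

\medskip\noindent\textbf{Step 1: profits and costs of the detectors.}
For every detector and every round, let $a_t=\kappa\zeta_ty_t/c^2$ and
\[
\chi_t=\theta_{t-1}(1+a_t)_++\iota_t-\theta_t\ \ge0 .
\]
This is the weight removed by the cap, or by discarding the detector. Since $0\le\theta_{t-1}\le1$,
\begin{equation}\label{eq:detector}
\theta_{t-1}\zeta_ty_t=\frac{c^2}\kappa\theta_{t-1}a_t\ge\frac{c^2}\kappa\Big[\theta_t-\theta_{t-1}+\chi_t-\iota_t-(-1-a_t)_+\Big].
\end{equation}
We sum the last two terms over all detectors in a round with $y_t\neq0$. (They vanish if $y_t=0$.) For the subsidies,
\[
\sum_{c,\sigma}\frac{c^2}\kappa\iota_t\le\frac{2y_t^2}{32}\sum_{j\ge1}j^{-2}\le\frac8{64}y_t^2 .
\]
For the other term, put $x=c/(3\kappa|y_t|)$. Then
\[
\frac{c^2}\kappa(-1-a_t)_+\le\Big(3c|y_t|-\frac{c^2}\kappa\Big)_+=9\kappa y_t^2\,x(1-x)_+ .
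\]
As $c$ ranges over $\cC$, let $x_0$ be the largest value of $x$ below $1$. Then $\sum_cx(1-x)_+=2x_0-\frac43x_0^2\le\frac34$. Both signs together thus contribute at most $\frac{14}{64}y_t^2$.

Now sum \eqref{eq:detector} over $t\le T$, $c\le b$ and $\sigma$. Since $\theta_T\ge0=\theta_0$,
\begin{equation}\label{eq:profit}
\sum_{t=1}^Tz_t^by_t\ge\sum_{c\le b}\sum_\sigma\frac{c^2}\kappa\sum_{t=1}^T\chi_t-\frac{22}{64}V .
\end{equation}

\medskip\noindent\textbf{Step 2: one detector for each block.}
Blocks with $\delta(I)=0$ have zero feedback and can be ignored. For any other $I\in\cP$, let $c$ be the least element of $\cC$ with $c\ge\delta(I)$, and choose $\sigma$ with $D^\sigma(I)\le c$. Then $c\le b$, $c\le2\delta(I)$, and $|y_t|\le c$ on $I$.

Let $I'=\{t\in I:c\in\cC_t\}$. This is a suffix of $I$, possibly empty. Indeed, if $t\in I'$ and $t<t'\in I$, then $c\le tm_t\le t'm_{t'}$ and $m_{t'}\le\max(m_t,c)\le t'c$.

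For $t\in I\setminus I'$, either $|y_t|\le m_t<c/t$ or $|y_t|\le c<m_t/t$. In both cases $|y_t|\le b/t$. Writing $v(J)=\sum_{t\in J}y_t^2$, we obtain
\begin{equation}\label{eq:cover}
\sum_Iv(I')\ge V-2b^2 .
\end{equation}
In Steps 3 and 4 we fix $I$ and its detector.

\medskip\noindent\textbf{Step 3: the proposals earn back the squares.}
We claim that for every interval $J\subseteq I'$,
\begin{equation}\label{eq:local}
\sum_{t\in J}\zeta_ty_t\ge v(J)-6c^2 .
\end{equation}
Let $x_t=p_{t-1}+\sigma h_t\in[-c,2c]$ be the state before clipping, and let $o_t=(x_t-c)_+$. The function $\phi(x)=x^2+cx$ is nonpositive on $[-c,0]$. For $x\in[c,2c]$ we have $\phi(x)-\phi(c)=(x-c)(x+2c)\le4c(x-c)$. Hence $\phi(x_t)\le\phi(p_t)+4c\,o_t$. Since $0\le\phi\le2c^2$ on $[0,c]$, identity \eqref{eq:identity} gives
\[
\sum_{t\in J}(y_t^2-\zeta_ty_t)\le2c^2+4c\sum_{t\in J}o_t .
\]
So it suffices to show $\sum_{t\in J}o_t\le c$.

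Suppose this sum is positive, and let $t_1\le t_2$ be the first and last rounds of $J$ with $o_t>0$. If $p_t=0$ for some $t\in[t_1,t_2)$, take the last such $t$. Then $x_{t_2}\le\sum_{t<i\le t_2}\sigma h_i\le c$, which contradicts $o_{t_2}>0$. So $p_t=p_{t-1}+\sigma h_t-o_t$ throughout $[t_1,t_2]$. Since $p_{t_2}=c$,
\[
\sum_{t\in J}o_t=p_{t_1-1}-c+\sum_{t=t_1}^{t_2}\sigma h_t\le c .
\]
This proves \eqref{eq:local}.

\medskip\noindent\textbf{Step 4: the weight collects these earnings.}
Let $n=|I|$. We claim that
\begin{equation}\label{eq:block}
\frac{c^2}\kappa\sum_{t\in I}\chi_t\ge\frac{55}{64}v(I')-512\,c^2\ell(n).
\end{equation}
This is immediate if $v(I')<2c^2$, so assume otherwise. On $I'$ we have $|a_t|\le3\kappa|y_t|/c\le3\kappa$, and so $\log(1+a_t)\ge a_t-9\kappa^2y_t^2/c^2$. By \eqref{eq:local}, every interval $J\subseteq I'$ satisfies
\begin{equation}\label{eq:product}
\sum_{t\in J}\log(1+a_t)\ge\frac\kappa{c^2}\Big(\frac{55}{64}v(J)-6c^2\Big)\ge-6\kappa .
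\end{equation}

Let $J_0$ be the shortest prefix of $I'$ with $v(J_0)\ge2c^2$, and let $r$ be its last round. Then $v(J_0)\le3c^2$. Rounds with $|y_t|<c/\sqrt n$ contribute at most $c^2$ to $v(J_0)$. The others contribute at least $c^2$, so $\sum_{t\in J_0}\iota_t\ge\kappa\psi(\sqrt n)$.

If $\theta_t=1$ for some $t\in J_0$, apply \eqref{eq:product} after the last such round to get $\theta_r\ge e^{-6\kappa}$. If not, the recursion for $\theta_t$ is affine on $J_0$. Unrolling it and applying \eqref{eq:product} gives $\theta_r\ge e^{-6\kappa}\sum_{t\in J_0}\iota_t$. In either case,
\[
\theta_r\ge e^{-6\kappa}\kappa\psi(\sqrt n)\ge e^{-6\kappa}\,2^{-11}(1+\log n)^{-2}.
\]

On $J_1=I'\setminus J_0$ the weight stays positive. In each of these rounds either $\chi_t=0$ or $\theta_t=1$. Therefore
\[
\chi_t\ge\log\frac{\theta_t+\chi_t}{\theta_t}\ge\log\theta_{t-1}-\log\theta_t+\log(1+a_t).
\]
Sum over $J_1$, and use $\theta_t\le1$ and \eqref{eq:product}:
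\[
\frac{c^2}\kappa\sum_{t\in I}\chi_t\ge\frac{c^2}\kappa\log\theta_r+\frac{55}{64}v(J_1)-6c^2
\ge\frac{55}{64}v(I')-c^2\big[15+704\log2+128\log(1+\log n)\big].
\]
The bracket is at most $512\,\ell(n)$, which proves \eqref{eq:block}.

\medskip
The blocks are disjoint and every $\chi_t$ is nonnegative, so we may insert \eqref{eq:block} for all blocks into \eqref{eq:profit}. With \eqref{eq:cover} and $c\le2\delta(I)$, this yields
\[
\sum_{t=1}^Tz_t^by_t\ge\frac{55}{64}(V-2b^2)-2048\,\cV-\frac{22}{64}V\ge\frac V2-2b^2-2048\,\cV .
\]
Rearranging gives \eqref{eq:key}.
\end{proof}

\subsection{Vector Feedback}\label{sec:proofvector}

\begin{proof}[Proof of Theorem~\ref{thm:vector}]
Put $y_t=-\bg_t$. In Algorithm~\ref{alg:main}, replace $|y_t|$ by $\|y_t\|$ and products with $y_t$ by inner products. Then make two changes.

First, keep one detector per scale, with a vector state $p_t$ and proposal $\zeta_t=2p_{t-1}$. Set $p_t=p_{t-1}-y_t$ if this vector has norm at most $c$, and reset $p_t=0$ otherwise. We still have $\|\zeta_t\|\le3c$ and $\|z_t^b\|\le6b$, so Steps 1, 2 and 4 are unchanged. For Step 3, use
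\[
\|y_t\|^2-\langle\zeta_t,y_t\rangle=\|p_{t-1}-y_t\|^2-\|p_{t-1}\|^2 .
\]
After a reset in $J$, the state is a sum of gradients over a subinterval of $I$, so there is no second reset. The sum over $J$ is thus at most $c^2+4c^2$. Hence \eqref{eq:local} and \eqref{eq:key} hold.

Second, replace the multiplier $1+z_t^b/(6b)$ in the stake by the vector $\lambda=q_t^b+z_t^b/(6b)$. Here $q^b$ starts at $0$, and $q_{t+1}^b$ is the projection of $q_t^b+y_t/(24b)$ onto the unit ball. Since $\|\lambda\|\le2$, the second bound on the debts is unchanged, and no bettor closes if $m_T=m_1$. As in \eqref{eq:growth}, $F$ increases by at least $\langle\lambda,y_t\rangle-\|y_t\|^2/(16b)$ per round. The standard regret bound for projected gradient steps gives
\[
\sum_{t>\tau}\langle q_t^b,y_t\rangle\ge\|S_T-S_\tau\|-12b-\sum_{t>\tau}\frac{\|y_t\|^2}{48b}.
\]
Because $\frac1{16}+\frac1{48}=\frac1{12}$, the earlier bound on $S_T$ holds for $\|S_T\|$ with an extra $12b$. Finally, $\langle\cx,S_T\rangle\le\cs\|S_T\|$. So \eqref{eq:claim} holds with $373$ in place of $361$, and $342+2\cdot373\le1100$.
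\end{proof}

\subsection{Lower Bounds}\label{sec:prooflower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let the $y_t$ be independent uniform signs. In both parts the tuner has $R(0)\le\epsilon$ at all times. So $Z_T=\epsilon+\sum_{t\le T}s_ty_t$ is a nonnegative martingale with mean $\epsilon$.

\medskip\noindent\textbf{Part (a).}
Let $X_n$ be the minimum of $\tilde\cV(\cP)$ over partitions of the first $n$ rounds. Then $0\le X_n\le\tilde\ell(1)n$. Put $\mu_n=\E X_n/n$. The main claim is
\begin{equation}\label{eq:inf}
\inf_n\mu_n=0 .
\end{equation}

Assume \eqref{eq:inf}, and suppose the stated guarantee holds. Fix $n$ with $\mu_n\le1/(32K^2)$, and let $T$ be a large multiple of $n$. Split the rounds into groups of $n$ and partition each group optimally. The resulting partition has $M\le n$. By Hoeffding's inequality, it has $\tilde\cV\le T/(16K^2)$ except with probability $e^{-\Omega(T)}$. By Stirling's formula, $S_T\ge\sqrt{T\log T}$ with probability $T^{-1/2+o(1)}$. So for large $T$, both events hold with probability at least $1/T$.

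Take $\cs=\epsilon T$, so that $\Lambda\le4\log T$. When both events hold,
\[
Z_T=\epsilon+\cs S_T-R(\cs)\ge\epsilon T\Big(\tfrac12\sqrt{T\log T}-4Kn\log T\Big).
\]
Hence $\E Z_T\to\infty$, a contradiction.

To prove \eqref{eq:inf}, we use the small-ball estimate behind Chung's law of the iterated logarithm \cite{chung}. For an integer $r\ge2$,
\begin{equation}\label{eq:ball}
\Pr\Big[\max_{t\le N}|S_t|<r\Big]\ge\cos^N\Big(\frac\pi{2r}\Big)\ge\exp\Big(-\frac{\pi^2N}{4r^2}\Big).
\end{equation}
Indeed, $f(x)=\cos(\pi x/(2r))$ vanishes at $\pm r$, and $\frac12(f(x+1)+f(x-1))=\cos(\frac\pi{2r})f(x)$. So the expectation of $f(S_N)$ times the indicator of the event equals $\cos^N(\frac\pi{2r})$, and $f\le1$.

Suppose $\mu=\inf_n\mu_n>0$. For large $i$, let $N=i!$ and $n=(i-1)!$. Let $Y$ be the sum of the optimal costs of the $i$ consecutive groups of length $n$. Then $X_N\le Y$ and $\E Y=\mu_nN\ge\mu N$. Hoeffding's inequality gives
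\[
\Pr[Y<\mu N/2]\le\exp\big(-\mu^2i/(2\tilde\ell(1)^2)\big).
\]
Take $r=\big\lfloor(\mu N/(16\tilde\ell(N)))^{1/2}\big\rfloor$. Then $N/r^2=o(\log\log N)=o(\log i)$, so the event in \eqref{eq:ball} has probability at least $i^{-1/2}$. On this event, a single block costs at most $4r^2\tilde\ell(N)\le\mu N/4$. If also $Y\ge\mu N/2$, then $X_N\le Y-\mu N/4$. Taking expectations,
\[
\mu_{i!}\le\mu_{(i-1)!}-\frac\mu4\big(i^{-1/2}-e^{-\Omega(i)}\big).
\]
The decrements have infinite sum, which is impossible because every $\mu_n$ is nonnegative. This proves \eqref{eq:inf}.

\medskip\noindent\textbf{Part (b).}
Let $N=\cs D/\epsilon$ and $x=\lfloor D\log N\rfloor$. Stop the walk when it reaches $x$ or falls $D$ below its running maximum. By gambler's ruin, it stops at $x$ with probability $(D/(D+1))^x\ge1/N$.

If $Q_t$ is the distance below the running maximum, then $Q_t^2+Q_t-t$ is a martingale. So the expected stopping time is at most $D(D+1)\le2D^2$. By Markov's inequality, the walk stops at $x$ within $4D^2N$ steps with probability at least $1/(2N)$.

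By optional stopping, some such path ends with $Z_T\le2N\epsilon=2\cs D$. This path has $\delta(\{1,\dots,T\})\le D$, and
\[
R(\cs)\ge\cs x-2\cs D\ge\cs D(\log N-3).\qedhere
\]
\end{proof}

\end{document}
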